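\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Ran}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}

\title{A short convergence proof for the two-dimensional\\ greedy randomized extended Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-dimensional greedy randomized extended Kaczmarz method of Zhang, Xiao and Li (arXiv:2506.16106) solves least-squares problems using two rows and two columns per step. Their main theorem bounds the relative mean squared error after $k$ steps by $C\rho^{\lfloor k/2\rfloor}$, with explicit $\rho$ and $C$. As printed, that theorem is false: the factor $\rho$ fails for some $2\times2$ matrices, and the constant $C$ fails for some $3\times3$ matrices. We prove a corrected theorem by an argument that uses neither the sampling probabilities nor the two-dimensional update formulas. A half-page proof gives an explicit linear error bound for every run of the method. For matrices that are not nearly orthogonal, this yields the factor $\rho$ at once, with a different explicit constant. A supplementary argument establishes the same factor for all remaining matrices except those of size $2\times2$.
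\end{abstract}

\noindent\textbf{Key words.} Extended Kaczmarz method; greedy selection; least squares; deterministic convergence

\smallskip
\noindent\textbf{MSC codes.} 65F10; 65F20

\section{Introduction}\label{sec:1}
Given $A\in\mathbb C^{m\times n}$ and $b\in\mathbb C^m$, we study an iterative method for the problem
\begin{equation}\label{ls}
\min_{x\in\mathbb C^n}\|b-Ax\|_2 .
\end{equation}
Extended Kaczmarz methods treat \eqref{ls} with two sequences. Column projections drive $z_k$ to the component of $b$ orthogonal to the range of $A$, while row projections move $x_k$ towards a solution of $Ax=b-z_k$.

Zouzias and Freris \cite{ZF} analyzed the version with one random row and one random column per step. Needell, Zhao and Zouzias \cite{NZZ} used blocks, and Wu \cite{Wu} used pairs, as in the two-subspace method of Needell and Ward \cite{NW}. Zhang, Xiao and Li \cite{ZXL} draw the pairs by the greedy rule of Bai and Wu \cite{BW}, which gives the two-dimensional greedy randomized extended Kaczmarz (TGREK) method. Their main result \cite[Theorem 2.9]{ZXL} asserts that, for any $x_0$ and with $x_\star=A^\dagger b$,
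\begin{equation}\label{claim}
\mathbb E\|x_k-x_\star\|_2^2\le C\rho^{\lfloor k/2\rfloor}\|x_\star\|_2^2 ,
\end{equation}
where $\rho$ and $C=C_0$ are recalled in \eqref{rho} and \eqref{C0} below. The argument in \cite{ZXL} expands the two-dimensional update, averages over pairs of indices, and splits the iteration into two halves.

This statement cannot be proved as printed. First, the row steps do not change the null-space component of $x_0$, and a bound valid for all $x_0$ must involve $x_0$. Second, for some $2\times2$ matrices \eqref{claim} fails for every $C$ (Example~\ref{ex:1}). Third, $C_0$ can be too small even when $\rho$ is a valid factor (Example~\ref{ex:2}).

We make these three corrections and prove the resulting statement, Theorem~\ref{thm:main}, for every run rather than in expectation. The factor $\rho$ and the exponent are those of \cite{ZXL}, but the constant is different. The main step is Theorem~\ref{thm:run}, which shows that a weighted sum of the two squared errors contracts at each iteration. Only nearly orthogonal matrices need more, and for them our constant in \eqref{claim} is not explicit.

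The ingredients have precedents. Su, Han, Zeng and Xie \cite{SHZX} observed that, for consistent systems, the greedy threshold guarantees progress whichever index is drawn. The orthogonal splitting of the error is used in \cite{Needell,ZF,NZZ}, and the view of the row step as a step for a consistent system appears in \cite{Dum}. Young's inequality with a free parameter is used for an extended method in \cite{DSS}. The closest deterministic analyses are those of Petra and Popa \cite{PP} and Popa \cite{Popa}, for one row and one column chosen by maximal residual; see also \cite{XYZ}. Mabiala and Tondji \cite{MT} treat greedy blocks, with a factor defined through the iterates. Here the point needing care is that rows are selected from $b-z_k-Ax_k$, not from the residual of the limiting system. One triangle inequality, \eqref{tri}, accounts for the difference.

Section~\ref{sec:2} describes the method and proves the convergence results. Section~\ref{sec:3} gives the two counterexamples, and Section~\ref{sec:4} concludes. Appendix~\ref{app} proves the lemma needed for nearly orthogonal matrices.

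Throughout, $\|\cdot\|$ is the Euclidean norm and $y^{(i)}$ is the $i$-th entry of $y$. We write $A^{(i)}$, $A_{(j)}$, $A^*$, $A^\dagger$ and $\Ran(A)$ for the rows, columns, conjugate transpose, pseudoinverse and range of $A$, and $b_{\Ran(A)}=AA^\dagger b$. Let
\[
\Delta=\max_{i\ne j}\frac{|A^{(i)}(A^{(j)})^*|}{\|A^{(i)}\|\,\|A^{(j)}\|},\qquad
t=\min_i\|A^{(i)}\|^2,\qquad s=\frac{t}{\|A\|_F^2},
\]
and let $\tilde\Delta,\tilde s$ be the same quantities for $A^*$. As in \cite{ZXL}, we assume that $m,n\ge2$, that no row or column is zero, and that $\Delta,\tilde\Delta<1$. Hence $d=\operatorname{rank}A\ge2$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme nonzero eigenvalues of $A^*A$, and put
\[
q=\frac{\lambda_{\min}}{\|A\|_F^2},\qquad \mu=\max\{\lambda_{\min},\,t(1-\Delta)\}.
\]
Then $q,s,\tilde s\le1/d$ and $\mu\le\|A\|_F^2$. In this notation the quantities of \cite[Theorem 2.9]{ZXL} are
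\begin{equation}\label{rho}
\rho=\max\{\alpha_1,\beta_1\},\quad
\alpha_1=1-\frac{q}{1+\Delta}\Big(1+\frac1{1-s}\Big),\quad
\beta_1=1-\frac{q}{1+\tilde\Delta}\Big(1+\frac1{1-\tilde s}\Big),
\end{equation}
and, with $\tau_{\min}=\|A\|_F^2-\max_i\|A^{(i)}\|^2$,
\begin{equation}\label{C0}
C_0=1+\frac{2\lambda_{\min}}{t\,\tau_{\min}(1-\alpha_1)}\Big(\frac{1+\Delta}{1-\Delta}+\|A\|_F^2\Big).
\end{equation}

\section{Two-dimensional greedy randomized extended Kaczmarz method}\label{sec:2}
We write the method in terms of orthogonal projectors, bound its error on every run, and then derive the factor $\rho$.

\subsection{The method in projector form}
For $y\in\mathbb C^m$, let $\U(A,y)$ be the set of indices $i$ such that
\begin{equation}\label{U}
\frac{|y^{(i)}|^2}{\|A^{(i)}\|^2}\ge\frac12\Big(\max_l\frac{|y^{(l)}|^2}{\|A^{(l)}\|^2}+\frac{\|y\|^2}{\|A\|_F^2}\Big).
\end{equation}
The number $\|y\|^2/\|A\|_F^2$ is a weighted mean of the ratios $|y^{(l)}|^2/\|A^{(l)}\|^2$. So the threshold lies between this mean and the maximum, and $\U(A,y)$ is nonempty. Consequently, as in \cite{SHZX}, if $P$ is an orthogonal projector whose range contains $(A^{(i)})^*$ for some $i\in\U(A,Av)$, then
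\begin{equation}\label{greedy}
\|Pv\|\ge\frac{|A^{(i)}v|}{\|A^{(i)}\|}\ge\frac{\|Av\|}{\|A\|_F}.
\end{equation}

\begin{algo}[TGREK]\label{alg}
Start from $x_0\in\mathbb C^n$ and $z_0=b$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Set $r_k=b-z_k-Ax_k$.
\item Choose sets $\I_k\subseteq\U(A,r_k)$ and $\J_k\subseteq\U(A^*,A^*z_k)$, each with one or two elements.
\item Set $x_{k+1}=x_k+B_k^\dagger\,(r_k^{(i)})_{i\in\I_k}$, where $B_k$ consists of the rows $A^{(i)}$, $i\in\I_k$.
\item Set $z_{k+1}=(I-Q_k)z_k$, where $Q_k$ is the orthogonal projector onto $\operatorname{span}\{A_{(j)}:j\in\J_k\}$.
\end{enumerate}
\end{algo}

A \emph{run} is any sequence produced in this way. In \cite[Algorithm 2.7]{ZXL}, each set in step 2 results from two draws with probabilities proportional to the squared residual entries, and steps 3 and 4 are written out by Cramer's rule. Every outcome is a run, so a bound for all runs also holds in expectation. If a residual vanishes, the corresponding update is zero for any choice of indices.

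We have corrected one misprint. The row threshold in \cite{ZXL} has $\|b-Ax_k\|$ in place of $\|r_k\|$. Read literally, this makes the first index set empty whenever $x_0=0$ and $b\ne0$.

\subsection{An error bound for every run}
From now on let
\[
x_\star=A^\dagger b+(I-A^\dagger A)x_0 .
\]
This is the solution of \eqref{ls} nearest to $x_0$. It equals $A^\dagger b$ when $x_0\in\Ran(A^*)$, in particular when $x_0=0$ or $A$ has full column rank.

\begin{theorem}\label{thm:run}
For every run of Algorithm~\ref{alg}, every $\eta\in(0,1)$ and every $k\ge0$,
\begin{equation}\label{bound}
\|x_k-x_\star\|^2\le\big(1-(1-\eta)q\big)^k\Big(\|x_0-x_\star\|^2+\frac{4\|b_{\Ran(A)}\|^2}{\eta^2q\mu}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Put $e_k=x_\star-x_k\in\Ran(A^*)$ and $w_k=z_k-(b-b_{\Ran(A)})\in\Ran(A)$. Let $u_k=A^\dagger w_k$ and $\omega_k=\|w_k\|/\sqrt\mu$. Then $r_k=Ae_k-w_k=A(e_k-u_k)$ and $A^*z_k=A^*w_k$. With the orthogonal projector $P_k=B_k^\dagger B_k$, the iteration reads
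\begin{equation}\label{rec}
e_{k+1}=(I-P_k)e_k+P_ku_k,\qquad w_{k+1}=(I-Q_k)w_k .
\end{equation}
By \eqref{greedy} for $A^*$, we have $\|Q_kw_k\|^2\ge\|A^*w_k\|^2/\|A\|_F^2\ge q\|w_k\|^2$. Thus
\begin{equation}\label{wstep}
\omega_{k+1}^2\le(1-q)\,\omega_k^2 .
\end{equation}

Next, $\|P_ku_k\|\le\omega_k$. Indeed, $\|u_k\|^2\le\|w_k\|^2/\lambda_{\min}$. Also, $B_ku_k$ is a subvector of $w_k$, and $B_kB_k^*\succeq t(1-\Delta)I$ because $B_k$ has at most two rows. Hence $\|P_ku_k\|^2\le\|w_k\|^2/(t(1-\Delta))$ as well.

Now apply \eqref{greedy} to $v=e_k-u_k$:
\begin{equation}\label{tri}
\sqrt q\,\|e_k\|\le\frac{\|Ae_k\|}{\|A\|_F}\le\frac{\|r_k\|+\|w_k\|}{\|A\|_F}
\le\|P_k(e_k-u_k)\|+\omega_k\le\|P_ke_k\|+2\omega_k .
\end{equation}
Since $(a+c)^2\le a^2/(1-\eta)+c^2/\eta$, this gives $\|P_ke_k\|^2\ge(1-\eta)q\|e_k\|^2-4(1/\eta-1)\omega_k^2$. The two terms of $e_{k+1}$ in \eqref{rec} are orthogonal, so
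\begin{equation}\label{estep}
\|e_{k+1}\|^2=\|e_k\|^2-\|P_ke_k\|^2+\|P_ku_k\|^2\le\big(1-(1-\eta)q\big)\|e_k\|^2+\frac4\eta\,\omega_k^2 .
\end{equation}
Adding $4/(\eta^2q)$ times \eqref{wstep} to \eqref{estep}, we obtain
\[
\|e_{k+1}\|^2+\frac{4\omega_{k+1}^2}{\eta^2q}\le\big(1-(1-\eta)q\big)\Big(\|e_k\|^2+\frac{4\omega_k^2}{\eta^2q}\Big).
\]
As $w_0=b_{\Ran(A)}$, this proves \eqref{bound}.
\end{proof}

The proof needs only one index of $\I_k$ and one of $\J_k$ to pass the greedy test. It therefore also covers the one-dimensional greedy method and the two-dimensional semi-randomized method of \cite{ZXL}.

\subsection{The convergence factor of Zhang, Xiao and Li}
Put $\Delta_*=\max\{\Delta,\tilde\Delta\}$, and call $A$ \emph{nearly orthogonal} if $\Delta_*\le1/(d-1)$. The following lemma is used only for such matrices and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem}
Suppose that $(m,n)\ne(2,2)$. There is a $\sigma>0$ with $\sigma^2<\rho$ and the following property. Let $e_0\in\Ran(A^*)$ and $e_{k+1}=(I-P_k)e_k$, where $P_k$ projects orthogonally onto the span of one or two vectors $(A^{(i)})^*$ with $i\in\U(A,Ae_k)$. Then $\|e_k\|^2\le2\sigma^{k-2}\|e_0\|^2$ for all $k\ge0$.
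\end{lemma}

Here is the corrected form of \cite[Theorem 2.9]{ZXL}.

\begin{theorem}\label{thm:main}
Suppose that $(m,n)\ne(2,2)$. Then $0<\rho<1$, and there is a constant $C$, depending only on $A$, such that every run of Algorithm~\ref{alg} satisfies
\begin{equation}\label{main}
\|x_k-x_\star\|^2\le C\rho^{\lfloor k/2\rfloor}\max\{\|x_0-x_\star\|^2,\|x_\star\|^2\},\qquad k\ge0 .
\end{equation}
In particular, \eqref{claim} holds for $x_0=0$. If $A$ is not nearly orthogonal, one can take
\begin{equation}\label{C}
C=1+\frac{4\lambda_{\max}}{\eta_0^2\,q\mu},\qquad \eta_0=\frac{\Delta_*-1/(d-1)}{1+\Delta_*}.
\end{equation}
\end{theorem}

\begin{proof}
Clearly $\rho<1$, and $\|b_{\Ran(A)}\|^2=\|Ax_\star\|^2\le\lambda_{\max}\|x_\star\|^2$.

Suppose first that $A$ is not nearly orthogonal. Then $\eta_0\in(0,1)$, and $a=(1-\eta_0)q$ is at most $1/d$. From $s,\tilde s\le1/d$ we get
\[
1-\rho\le\frac{q}{1+\Delta_*}\cdot\frac{2d-1}{d-1}=a\Big(2-\frac1d\Big)\le a(2-a).
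\]
Thus $0<(1-a)^2\le\rho$, and \eqref{bound} with $\eta=\eta_0$ gives \eqref{main} with the constant \eqref{C}.

For the remaining matrices we use a standard compactness argument. Call a sequence $(e_k,w_k)$ in $\Ran(A^*)\times\Ran(A)$ a \emph{trajectory} if it obeys \eqref{rec} with sets $\I_k\subseteq\U(A,Ae_k-w_k)$ and $\J_k\subseteq\U(A^*,A^*w_k)$ of size one or two. Multiples and tails of trajectories are trajectories. Lemma~\ref{lem} applies to both $A$ and $A^*$, which have the same $\rho>0$. So we can fix $L\ge1$ such that, with $\theta=\rho^{L/2}$, every trajectory satisfies
\begin{equation}\label{block}
\|w_L\|^2\le\tfrac\theta2\|w_0\|^2,\qquad\text{and}\qquad\|e_L\|^2\le\tfrac\theta2\|e_0\|^2\ \text{ if }w_0=0 .
\end{equation}

We claim that for some $K>0$ every trajectory satisfies
\begin{equation}\label{robust}
\|e_L\|^2\le\theta\|e_0\|^2+K\|w_0\|^2 .
\end{equation}
Otherwise, for each $K=1,2,\dots$ take a violating trajectory, scaled so that $\|e_0\|^2+\|w_0\|^2=1$. Along a subsequence, the index sets of the first $L$ steps are the same and $(e_0,w_0)$ converges. For fixed index sets, \eqref{rec} is linear and \eqref{U} is a closed condition. Hence these $L$ steps converge to the first $L$ steps of a trajectory. Since $e_L$ stays bounded while $K\to\infty$, the limit has $w_0=0$, $\|e_0\|=1$ and $\|e_L\|^2\ge\theta$. This contradicts \eqref{block}.

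By \eqref{block} and \eqref{robust}, the quantity $V_k=\|e_k\|^2+(2K/\theta)\|w_k\|^2$ satisfies $V_{k+L}\le\theta V_k$. Only finitely many linear maps occur in \eqref{rec}, so $V_l\le C'V_0$ for $0\le l<L$, with $C'$ depending only on $A$. Therefore $\|e_k\|^2\le C'\theta^{\lfloor k/L\rfloor}V_0\le C'\theta^{-1}\rho^{k/2}V_0$. Since $w_0=b_{\Ran(A)}$ for a run, \eqref{main} follows.
\end{proof}

\begin{remark}
Nearly orthogonal matrices are exceptional. By the Welch bound \cite{Welch}, among any $N>d$ unit vectors in $\mathbb C^d$ there are two whose inner product has squared modulus at least $(N-d)/(d(N-1))$. For $N=d+2$ and $d\ge5$, this exceeds $1/(d-1)^2$. So \eqref{C} applies, and neither Lemma~\ref{lem} nor compactness is needed, whenever $d\ge5$ and $\max\{m,n\}\ge d+2$. This includes all matrices of rank at least $5$ with $|m-n|\ge2$.
\end{remark}

\begin{remark}
The calculation in \cite[(2.69)]{ZXL} ends with a constant different from $C_0$, and it bounds $\|Ax_\star\|^2$ by $\lambda_{\min}\|x_\star\|^2$. With $\lambda_{\max}$ in that step, it would end with
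\[
C_1=1+\frac{4\lambda_{\max}}{t(1-\Delta)(1-\alpha_1)}.
\]
Since $1-\alpha_1\le3q$, the constant \eqref{C} satisfies
\[
C-1\le\frac{3}{\eta_0^2}\cdot\frac{t(1-\Delta)}{\mu}\,(C_1-1)\le\frac3{\eta_0^2}\,(C_1-1).
\]
Example~\ref{ex:1} refutes \eqref{claim} with either of these alternative constants too. We do not decide whether they become valid once $2\times2$ matrices are excluded.
\end{remark}

\section{Counterexamples}\label{sec:3}
The first example shows that the size restriction in Theorem~\ref{thm:main} is necessary. The second shows that $C_0$ must be replaced even under that restriction. In both, $x_0=0$.

\begin{example}\label{ex:1}
For $0<\phi<\pi/4$, put $\delta=\sin2\phi$ and
\[
A=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix},\qquad
b=\begin{pmatrix}\cos\phi\\-\sin\phi\end{pmatrix}.
\]
Then $\Delta=\tilde\Delta=\delta$, $q=(1-\delta)/2$ and $s=\tilde s=1/2$, so
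\[
\rho=\alpha_1=\beta_1=\frac{5\delta-1}{2(1+\delta)}.
\]
Each $z_k$ is orthogonal to exactly one column, so only the other column can be selected. By induction, $z_k=\delta^k(\cos\phi,-\sin\phi)^T$ for even $k$ and $z_k=\delta^k(\sin\phi,-\cos\phi)^T$ for odd $k$. For $i\in\I_k$, the row step gives $A^{(i)}(x_\star-x_{k+1})=z_k^{(i)}$. Whatever rows are chosen, it follows that
\[
\|x_{k+1}-x_\star\|^2\ge\delta^{2k}\sin^2\phi .
\]
For $\delta$ slightly larger than $1/5$ we have $0<\rho<\delta^4$, and then \eqref{claim} fails for every $C$.

The sequence $z_k$ also contradicts \cite[Lemma 2.8]{ZXL}, on which the proof there rests. That lemma predicts $\|z_{k+1}\|^2\le\beta_1\|z_k\|^2$, whereas the true ratio is $\delta^2$. Its proof does not allow for a greedy set with a single element.
\end{example}

\begin{example}\label{ex:2}
For small $\varepsilon>0$ and any $\nu>0$, let
\[
A=\nu\begin{pmatrix}1&0&5\varepsilon\\1&0&4\varepsilon\\0&3&4\varepsilon\end{pmatrix},\qquad
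b=\nu\begin{pmatrix}1\\1\\1\end{pmatrix}.
\]
The matrix is invertible and $x_\star=(1,\frac13,0)^T$. The distribution of $x_k$ does not depend on $\nu$, so we compute with $\nu=1$.

At $k=0$ the column ratios in \eqref{U} are $2$, $1$ and $169/57$. As $\varepsilon\to0$, the threshold tends to $\frac12(\frac{169}{57}+\frac{13}{11})>2$, so $\J_0=\{3\}$. Since $r_0=0$, we get $x_1=0$ and $r_1=\frac{13}{57}(5,4,4)^T$.

At $k=1$ the row ratios, divided by $(13/57)^2$, tend to $25$, $16$ and $16/9$. On the same scale the threshold tends to $\frac12(25+\frac{57}{11})\in(15,16)$. Thus $\U(A,r_1)=\{1,2\}$. Both rows are drawn with probability $2\cdot25\cdot16/41^2$, or with probability one if the draws are made without replacement. In that event, subtracting the two equations gives $\varepsilon x_2^{(3)}=13/57$. Therefore
\[
\mathbb E\|x_2-x_\star\|^2\ge\frac{800}{1681}\Big(\frac{13}{57\varepsilon}\Big)^2>\frac1{50\,\varepsilon^2}.
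\]

Now choose $\nu$ so large that $\|A\|_F^2\ge(1+\Delta)/(1-\Delta)$. We have $1-\alpha_1\ge q$, $\|A\|_F^2\le12\nu^2$, $t\ge\nu^2$ and $\tau_{\min}\ge2\nu^2$. Hence $C_0\le1+4\|A\|_F^4/(t\tau_{\min})\le289$. So \eqref{claim} with $C=C_0$ fails at $k=2$ once $\varepsilon$ is small.
\end{example}

\section{Conclusions}\label{sec:4}
The convergence of TGREK follows from the greedy threshold and the geometry of orthogonal projections.
\begin{itemize}
\item Every run satisfies the explicit bound \eqref{bound}, with a factor per step arbitrarily close to $1-\lambda_{\min}/\|A\|_F^2$.
\item The decay $\rho^{\lfloor k/2\rfloor}$ stated in \cite{ZXL} holds on every run unless $A$ is $2\times2$. The constant is explicit unless $A$ is nearly orthogonal.
\item The $2\times2$ exception cannot be removed, and the printed constant cannot be retained.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{lem}}\label{app}
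We use two elementary facts. If $m>d$, then $\Delta\ge1/d$, by Gershgorin's theorem applied to the singular Gram matrix of $d+1$ normalized rows. If $m=d$, then $q\le s$, because $\lambda_{\min}$ is the least eigenvalue of $AA^*$ and $t$ is one of its diagonal entries.

Put $E_k=\|e_k\|^2$ and $g_k=E_k-E_{k+1}=\|P_ke_k\|^2$. For a given $k$, let
\[
h_l=\frac{|A^{(l)}e_k|^2}{\|A^{(l)}\|^2},\qquad M=\max_lh_l,\qquad R=\frac{\|Ae_k\|^2}{\|A\|_F^2}\ge qE_k .
\]
Here $R$ is a mean of the $h_l$ in which every weight is at least $s$. Together with \eqref{U}, this gives
\begin{equation}\label{MR}
g_k\ge\tfrac12(M+R),\qquad M-R\ge s\sum_l(M-h_l).
\end{equation}
For $k\ge1$, a row $i$ used at step $k-1$ has $h_i=0$, so $R\le(1-s)M$. As in \cite{BW}, we conclude that
\begin{equation}\label{one}
E_{k+1}\le(1-p)E_k\quad(k\ge1),\qquad p=\frac q2\Big(1+\frac1{1-s}\Big)\le\frac34 .
\end{equation}
Note that $\alpha_1=1-2p/(1+\Delta)$. In the first two cases below we take $\sigma=1-p$, and by \eqref{one} it suffices to check $\sigma^2<\rho$.

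\medskip\noindent\emph{Case 1: $m>d$.} Here $s\le1/3$, so $p\le5q/4$. Also $\Delta\ge1/d\ge q$ and $q\le1/2$. Hence $(2-p)(1+\Delta)\ge(2-\frac54q)(1+q)>2$, and $\sigma^2=1-p(2-p)<\alpha_1$.

\medskip\noindent\emph{Case 2: $m=d=2$.} Then $n\ge3$, so $\tilde\Delta\ge1/2$, $\tilde s\le1/3$ and $\beta_1\ge1-\frac53q$. From $s\ge q$ we get $p\ge q+q^2/2$. Since $q\le1/2$,
\[
\sigma^2\le1-2q+q^3+\tfrac14q^4<1-\tfrac53q\le\beta_1 .
\]

\medskip\noindent\emph{Case 3: $m=d\ge3$.} Now $q\le s\le1/3$. Put
\[
p'=\frac q2\Big(1+\frac1{1-2s}\Big)=\frac{q(1-s)}{1-2s}\le\frac23,\qquad
\sigma=1-\frac{p'}{1+\Delta}>\frac\Delta2 .
\]
Because $(1-s)^3<1-2s$ for $0<s\le1/3$,
\[
(p')^2\le\frac{qs(1-s)^2}{(1-2s)^2}<\frac{qs}{(1-s)(1-2s)}=2(p'-p).
\]
Therefore $\sigma^2\le1-(2p'-(p')^2)/(1+\Delta)<\alpha_1$.

Let $k\ge2$. There are distinct indices $i,j$ with $h_i=0$ and $h_j\le\Delta^2g_{k-1}$. This is clear if $e_{k-1}=0$ or if step $k-1$ used two rows. Otherwise, let $i$ be the single row used at step $k-1$, and let $j$ be a row used at step $k-2$. Then $A^{(j)}e_{k-1}=0$ while $Ae_{k-1}\ne0$, so $j\ne i$ by \eqref{U}. The vector $e_k-e_{k-1}$ is a multiple of $(A^{(i)})^*$ with squared norm $g_{k-1}$, which gives the bound on $h_j$.

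Keeping these two terms in \eqref{MR} yields $(1-2s)M\ge R-s\Delta^2g_{k-1}$. Since $s\le1-2s$ and $\Delta/2<\sigma$,
\[
g_k\ge p'E_k-\tfrac12\Delta^2g_{k-1}\ge p'E_k-\sigma\Delta\,g_{k-1}.
\]
As $p'=(1-\sigma)(1+\Delta)$, this rearranges to
\[
E_{k+1}+\Delta E_k\le\sigma\,(E_k+\Delta E_{k-1}),\qquad k\ge2 .
\]
Finally $E_2\le E_1\le E_0$, so $E_k\le2\sigma^{k-2}E_0$ for all $k\ge0$. \qed

\end{document}
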